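# AN ADAPTIVE RANDOM SEARCH ALGORITHM WITH NEARLY OPTIMAL COMPLEXITY ON PERTURBED CONICAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Random search is often recommended when a well behaved objective has been perturbed so that it acquires many local minima. We consider Lipschitz objectives in $n$ dimensions, not necessarily convex, whose growth along every ray from a minimizer lies between the first and the $p$-th power. We give a random search algorithm that tolerates arbitrary perturbations of relative size $1/n$ and uses $n^2\min(p,n)$ function evaluations, both up to polylogarithmic factors. For fixed $p\ge 2$, a class that includes conical and convex quadratic programs, neither exponent of $n$ can be improved by any algorithm. For general approximately convex programs the method uses $\tilde O(n^3)$ evaluations, compared with $\tilde O(n^{4.5})$ for simulated annealing with Hit-and-Run.

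**Key Words:** Random search, approximately convex optimization, space dilation, algorithm complexity.

## 1 Introduction

Zabinsky and Smith [15] analyzed a random line search, the Adaptive Mixing Algorithm, by comparing a spherical quadratic program with a conical one. Their interest lay beyond these test problems. They expected random search to be most useful on a quadratic or convex objective that has been disturbed by a sine wave or by inexact data, and they hoped for a cost linear in dimension. Pure adaptive search has a linear iteration count [16], but its iterations are idealized. Improving Hit-and-Run is implementable, and its bound of $O(n^{5/2})$ evaluations applies to unperturbed positive definite quadratic programs [17].

This leaves two questions. How large a perturbation can a search withstand, and how many evaluations does it then need? We answer both, up to logarithmic factors, for a class that contains the conical and quadratic programs and permits badly elongated level sets.

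The problem is

$$(P)\qquad \min_{x\in S} f(x),$$

where $f$ can be observed only through a perturbed function $F$. We seek a point within $\epsilon$ of the optimal value $y_*$, given that $|F-f|\le\delta\max(\epsilon,f-y_*)$. The function $F$ may be discontinuous and may have any number of local minima. Three lines of earlier work bear on this problem.

(a) Belloni, Liang, Narayanan and Rakhlin [1] treat convex $f$ with $\delta$ of order $1/n$. They use simulated annealing with Hit-and-Run and need $\tilde O(n^{4.5})$ evaluations. Singer and Vondrák [14] and Risteski and Li [12] establish limits on the perturbations that a polynomial algorithm can tolerate.

(b) Protasov [11] and Lee, Sidford and Vempala [9] minimize convex functions with $\tilde O(n^2)$ evaluations. Their analyses require exact values, or values far more precise than in (a).

(c) Lee and Valiant [8] give a polynomial algorithm for star-convex functions, based on Gaussian averages of a logarithm of the objective.

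We obtain the cost in (b) together with the tolerance in (a), for Lipschitz objectives whose growth along rays from the minimizer lies between the first power and a fixed higher power (Theorem 3.1). Without the upper restriction on growth the cost is $\tilde O(n^3)$. This covers constrained convex programs in general (Corollary 3.2).

Two lower bounds complete the picture. Perturbed quadratic programs of polynomial condition number require $\Omega(n^2)$ evaluations (Theorem 4.1). Perturbed convex conical programs require $\Omega(e^{n\delta/8})$ evaluations (Theorem 4.2).

## 2 Adaptive Dilation Search

The algorithm samples from a normal distribution with mean $\mu$ and covariance $H^{-1}$, and revises this distribution in two ways.

A *move* is a stochastic Newton step. It is adapted from the bandit methods of Lattimore and György [7] and Fokkema et al. [4], which build on [3]. Following [8], we apply it to a logarithm of the objective. The efficiency of a move is limited by the variance of the sampled values, and moves alone give our cubic bound.

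A *dilation* narrows the distribution in one direction, as in Shor's space dilation [13]. Its use here is the main new ingredient. A Lipschitz function with large variance must have large smoothed gradients at one of logarithmically many scales. If the function grows at a bounded rate along rays, those gradients are almost perpendicular to the direction of the minimizer. The distribution can then be narrowed along them without losing the minimizer. This gain offsets the loss that the same variance causes in a move.

Let $S$ be the ball of radius $4R$ about the origin, and let $\Pi$ be the Euclidean projection on $S$. The inputs are a Lipschitz constant $G$ for $f$, a bound $R$ on the norm of a minimizer, an accuracy $\epsilon=GR/m$ with $m\ge2$, a failure probability $0<\alpha<1$, and the growth exponent $p$ defined in Section 3.1. With $C_0$ a large absolute constant, set

$$L=\lceil C_0\ln(nm)\rceil,\qquad \lambda=\frac1{nL^4},\qquad \kappa=\frac1{16\lambda R^2},\qquad J=nL^6,$$

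$$(\eta,\gamma)=\begin{cases}\big(1/(pL),\ 1/(p^2L)\big)&\text{if }p\le n,\\ (\lambda,\ 0)&\text{if }p>n,\end{cases}\qquad N=\frac{n^2L^{10}}{\eta}.$$

The core of the algorithm tests whether a level $y$ can be reached with a margin $\tau>0$. It works with

$$\tilde h(x)=\ln\max\{1,\ (F(\Pi x)-y)/\tau\}.$$

Below, $W,W',Z_i,Z_i'$ are fresh independent standard normal vectors.

**Level Test**

**Step 0.** Set $\mu=0$ and $H=\kappa I$.

**Step 1.** Put $A=H^{-1/2}$ and $\tilde u(w)=\tilde h(\mu+Aw)$. Go to Step 2 or Step 3 with equal probability.

**Step 2 (move).** Let $Y=\tilde u(W)-\tilde u(W')$. If $|W|^2>nL$, reset $Y=0$. Set

$$M=I+\eta\lambda Y(WW^T-I),\qquad d=\tfrac{\eta}{2}Y\big(1-\lambda(|W|^2-n-1)\big)W,$$

and go to Step 4.

**Step 3 (dilation).** Set $M=I$ and $d=0$. Draw $t$ uniformly from $\{2^{-1},\dots,2^{-L}\}$, put $X=\sqrt{1-t}\,W$, and write

$$Y_i=\tilde u(X+\sqrt t\,Z_i)-\tilde u(X+\sqrt t\,Z_i').$$

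Evaluate $Y_0$, and accept $X$ with probability $\gamma Y_0^2/(2L^2)$. Only if $X$ is accepted, evaluate $Y_1,\dots,Y_{2J}$ and set

$$\hat b=\frac1J\sum_{i=1}^{J}Y_iZ_i,\qquad \hat s^2=\frac1J\Big(L^2+\frac12\sum_{i=J+1}^{2J}Y_i^2\Big),\qquad M=I+\frac{\hat b\hat b^T}{\hat s^2+|\hat b|^2}.$$

**Step 4.** Replace $\mu$ by $\mu-AM^{-1}d$ and $H$ by $A^{-1}MA^{-1}$.

**Step 5.** Project $\mu$ on $\{|x|\le2R\}$ in the norm $(x^THx)^{1/2}$. Then raise to $\kappa$ every eigenvalue of $H$ that is below $\kappa$.

**Step 6.** If some evaluation has given $F\le y+2\tau$, report success and return that point. Otherwise, report failure if at least $N$ evaluations have been made, and return to Step 1 if not.

*Adaptive Dilation Search* (ADS) runs this test inside a bisection on $y_*$, described in Appendix A.

## 3 Complexity Analysis

### 3.1 Definitions and Notation

Assume that $f$ is $G$-Lipschitz on $S$ and attains its minimum $y_*$ at a point $x_*$ with $|x_*|\le R$. Neither $x_*$ nor $y_*$ is known.

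For $1\le p<\infty$, call $(P)$ *$p$-conical* if for all $x\in S$ and $0\le t\le1$,

$$t^p\,(f(x)-y_*)\ \le\ f(x_*+t(x-x_*))-y_*\ \le\ t\,(f(x)-y_*). \tag{1}$$

For $p=\infty$ only the right-hand inequality is required. Examples include the following.

- If the epigraph of $f$ is a cone with apex $(x_*,y_*)$, then $p=1$. The cone need not be convex.
- A convex quadratic has $p=2$.
- A convex polynomial of degree $k$ has $p\le2k^2$, by Markov's inequality for polynomials on the segments issuing from $x_*$.
- Every convex function satisfies the definition with $p=\infty$.

A measurable function $F$ is a *$\delta$-perturbation* of $f$ if

$$|F(x)-f(x)|\le\delta\max\{\epsilon,\ f(x)-y_*\}\qquad\text{for all }x\in S. \tag{2}$$

The error need not be random, and repeating an evaluation does not reduce it.

Let $K_{\alpha,m}$ be the number of evaluations of $F$ that suffices for ADS to return, with probability at least $1-\alpha$, a point with $f(x)\le y_*+GR/m$. This parallels the measure in [15], but it counts evaluations rather than iterations.

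### 3.2 Theoretical Analysis

**Theorem 3.1** *Let $(P)$ be a $p$-conical program with $1\le p\le\infty$, with $f$ $G$-Lipschitz and $|x_*|\le R$. Let $F$ be a $\delta$-perturbation with $\delta\le1/(nL^4)$, where $L=\lceil C_0\ln(nm)\rceil$. Then for $m\ge2$ and $0<\alpha<1$,*

$$K_{\alpha,m}\ \le\ n^2\min(p,n)\,L^{16}\ln(2/\alpha).$$

**Proof:** See Appendices A to C. ∎

The proof follows the potential

$$(\mu-x_*)^TH(\mu-x_*)-\lambda^{-1}\ln\det(H/\kappa).$$

Let $V^2$ be the variance of the sampled values of $\tilde h$. In expectation, a move lowers the potential by order $\eta$ and adds an error of order $\eta^2nLV^2$. Dilations subtract order $\gamma nLV^2$, which cancels that error whatever the size of $V$.

The case $p=\infty$ extends to constrained convex programs, with no Lipschitz assumption.

**Corollary 3.2** *Let $S$ be a compact convex set, given by a membership test, that lies between the balls of radii $r$ and $R$ about the origin. Let $f$ be convex on $S$ with $|f|\le B$, and let $0<\epsilon\le B$. Put $L'=C_1\ln(2nBR/(\epsilon r))$ for a large absolute constant $C_1$. If $F$ is measurable and $|F-f|\le\epsilon/(nL'^4)$ on $S$, then an $\epsilon$-optimal feasible point can be found with probability at least $1-\alpha$ using at most $n^3L'^{16}\ln(2/\alpha)$ evaluations of $F$, all at feasible points. Each evaluation uses $O(L')$ membership tests.*

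**Proof:** See Appendix D. ∎

## 4 Limits and Comparisons

### 4.1 Lower Bounds

The next two theorems apply to all randomized algorithms. The first shows that linear complexity cannot be achieved on perturbed quadratic programs in general.

**Theorem 4.1** *Let $n$ exceed an absolute constant and let $0<\delta\le1$. For every algorithm that makes at most $n^2/250$ evaluations, there are a convex quadratic $f$ and a $\delta$-perturbation $F$, with $\epsilon=1/4$, on which it returns an $\epsilon$-optimal point with probability less than $1/2$. Here $|x_*|=1$, $y_*=0$, $f(0)=1$, and the Hessian has eigenvalues in $[2,\,2(n/\delta)^{20}]$.*

**Proof:** See Appendix E. ∎

For $\delta=n^{-2}$ these instances have $m$ polynomial in $n$, and for large $n$ they satisfy the hypotheses of Theorem 3.1 with $p=2$. The exponent 2 is therefore optimal. The construction forces an algorithm to find many nearly null vectors of a random matrix, a device used for memory lower bounds by Marsden et al. [10]. Kerger [6] proves a nearly quadratic lower bound in a different setting, that of deterministic algorithms with exact values of a nonsmooth convex function.

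**Theorem 4.2** *Let $n\ge2$ and $0<\delta\le1$. For every algorithm that makes fewer than $\frac14e^{n\delta/8}-1$ evaluations, there are a convex, $2$-Lipschitz, $1$-conical $f$ and an $F$ with $|F-f|\le\delta f$, on which it returns a point better than the origin with probability less than $1/2$. Here $|x_*|=1$, $y_*=0$ and $f(0)=\sqrt\delta/2$.*

**Proof:** See Appendix F. ∎

A polynomial algorithm thus needs $\delta=O((\ln n)/n)$. The argument is the concealment technique of [12,14]. We include it to show that the limit already holds for $p=1$.

### 4.2 Comparisons Between Algorithms

The table omits logarithmic factors.

| Method | Objective | Tolerance $\delta$ | Evaluations |
|---|---|---|---|
| Annealing with Hit-and-Run [1] | convex | $1/n$ | $n^{4.5}$ |
| Cutting planes [9,11] | convex | exact or high precision | $n^2$ |
| ADS | convex | $1/n$ | $n^3$ |
| ADS | Lipschitz, $p$-conical | $1/n$ | $n^2\min(p,n)$ |

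The methods of [2,4,7] address convex objectives with random noise of mean zero, and their bounds are polynomial in $1/\epsilon$. The recent paper [2] obtains subcubic dependence on dimension in that model. Here the errors are smaller but may be systematic, and the cost is polylogarithmic in $1/\epsilon$.

## 5 Summary

For fixed $p\ge2$, perturbed Lipschitz $p$-conical programs have complexity $n^2$ and tolerance $1/n$, up to logarithmic factors. Below that tolerance the cost is nearly quadratic, however many local minima the perturbation creates. Once $\delta$ is of larger order than $(\ln n)/n$, no polynomial algorithm exists.

For general convex programs at this tolerance, a gap remains between $n^2$ and $n^3$. Our lower bounds use elongated level sets, so they do not exclude linear complexity on nearly spherical programs. The constants and powers of $L$ are large and have not been optimized, and we make no claim about practical running times.

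## References

[1] A. Belloni, T. Liang, H. Narayanan, and A. Rakhlin, "Escaping the local minima via simulated annealing: optimization of approximately convex functions," *Conference on Learning Theory* (2015).

[2] "Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body," arXiv:2612.49284.

[3] S. Bubeck, Y.T. Lee, and R. Eldan, "Kernel-based methods for bandit convex optimization," *Symposium on Theory of Computing* (2017).

[4] H. Fokkema, D. van der Hoeven, T. Lattimore, and J.J. Mayo, "Online Newton method for bandit convex optimisation," *Conference on Learning Theory* (2024).

[5] S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, Cambridge, 1997).

[6] P. Kerger, "Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values," preprint (2026).

[7] T. Lattimore and A. György, "A second-order method for stochastic bandit convex optimisation," *Conference on Learning Theory* (2023).

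[8] J.C.H. Lee and P. Valiant, "Optimizing star-convex functions," *Foundations of Computer Science* (2016).

[9] Y.T. Lee, A. Sidford, and S.S. Vempala, "Efficient convex optimization with membership oracles," *Conference on Learning Theory* (2018).

[10] A. Marsden, V. Sharan, A. Sidford, and G. Valiant, "Efficient convex optimization requires superlinear memory," *Conference on Learning Theory* (2022).

[11] V.Yu. Protasov, "Algorithms for approximate calculation of the minimum of a convex function from its values," *Mathematical Notes 59* (1996) 69-74.

[12] A. Risteski and Y. Li, "Algorithms and matching lower bounds for approximately-convex optimization," *Neural Information Processing Systems* (2016).

[13] N.Z. Shor, *Minimization Methods for Non-Differentiable Functions* (Springer-Verlag, Berlin, 1985).

[14] Y. Singer and J. Vondrák, "Information-theoretic lower bounds for convex optimization with erroneous oracles," *Neural Information Processing Systems* (2015).

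[15] Z.B. Zabinsky and R.L. Smith, "An adaptive random search algorithm with linear complexity in dimension," Technical Report 90-15 (1990).

[16] Z.B. Zabinsky and R.L. Smith, "Pure adaptive search in global optimization," *Mathematical Programming 53* (1992) 323-338.

[17] Z.B. Zabinsky, R.L. Smith, J.F. McDonald, H.E. Romeijn, and D.E. Kaufman, "Improving Hit-and-Run for global optimization," *Journal of Global Optimization 3* (1993) 171-192.

# Appendix

The letter $C$ denotes absolute constants independent of $C_0$. We call a quantity *negligible* if it is at most $e^{-L/10}$ times a fixed polynomial in $n,m,L$. For large $C_0$, such a quantity is smaller than any prescribed fixed power of $1/(nL)$. In Appendices A to C we may take $\delta=\lambda$.

## A Implementation Details

ADS maintains an interval $[y^-,y^+]$ containing $y_*$, and a point whose $f$-value is at most $y^+$. Initially the point is $0$ and the interval is $[F(0)-2GR,\ F(0)+GR]$.

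While $y^+-y^-\ge\epsilon$, let $y$ be the midpoint and put $\tau=(y^+-y^-)/8$. Run the Level Test independently $\lceil\log_2(L/\alpha)\rceil$ times.

- If some run succeeds, keep its point and set $y^+=y+3\tau$.
- If none succeeds, set $y^-=y$.

When the interval is shorter than $\epsilon$, return the current point. Each stage shrinks the interval by a factor of at most $7/8$, so there are at most $L$ stages.

Suppose that the interval contains $y_*$. Then $y-y_*\le4\tau$ and $\epsilon\le8\tau$, so (2) gives

$$|F-f|\le8\lambda\max\{\tau,\ f-y\}. \tag{3}$$

Hence $F(x)\le y+2\tau$ implies $f(x)\le y+3\tau$, and the update after a success is always correct. The update after a failure is correct if $y_*>y$. It therefore suffices to prove the following.

**Claim.** *If $y-4\tau\le y_*\le y$, the Level Test succeeds with probability at least $1/2$.*

Given the Claim, the probability of any incorrect update is at most $\alpha$. The number of evaluations is at most

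$$1+L\lceil\log_2(L/\alpha)\rceil\,(N+4J+2).$$

Since $N\le n^2\min(p,n)L^{14}$, this is within the bound of Theorem 3.1.

## B Two Lemmas

Assume the hypothesis of the Claim. Define $h$ like $\tilde h$, with $f$ in place of $F$. Both functions take values in $[0,L]$. The function $h$ is $(G/\tau)$-Lipschitz, and (3) gives $|\tilde h-h|\le9\lambda$.

Differentiating (1) at $t=1$ shows that

$$f-y_*\le(x-x_*)\cdot\nabla f\le p\,(f-y_*)$$

almost everywhere in $S$, with the upper bound omitted if $p=\infty$. Where $h>0$, we have $1\le(f-y_*)/(f-y)\le5$. Consequently, almost everywhere in $S$,

$$(x-x_*)\cdot\nabla h\in[1,5p]\ \text{ where }h>0,\qquad \nabla h=0\ \text{ where }h=0. \tag{4}$$

The final argument needs a small ball of targets. Let $r_0=\lambda\tau/G\le R$, fix $\xi$ with $|\xi|\le r_0$, and put $x'=x_*+\xi$. Define

$$Q=(\mu-x')^TH(\mu-x'),\qquad \ell=\ln\det(H/\kappa),\qquad \Phi=Q-\ell/\lambda,\qquad D=nL^3.$$

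Step 5 never increases $\Phi$. Indeed, the projection does not increase $Q$, because $|x'|\le2R$. Raising an eigenvalue $a$ to $\kappa$ then adds to $Q$ at most

$$16R^2(\kappa-a)=(1-a/\kappa)/\lambda\le\lambda^{-1}\ln(\kappa/a).$$

We may therefore bound the change $\Delta\Phi$ in an iteration by its change in Step 4.

For the rest of this appendix, condition on a state at Step 1 with $Q\le D^2$. Write

$$z=A^{-1}(\mu-x'),\qquad u(w)=h(\mu+Aw-\xi),\qquad \rho(w)=(w+z)\cdot\nabla u(w).$$

Then $|z|\le D$ and $|\tilde u-u|\le10\lambda$. Since $\|A\|\le4R\sqrt\lambda$ and $G/\tau\le8m/R$, the function $u$ is $m$-Lipschitz. In particular, $|\rho(w)|\le m(|w|+D)$.

Let $\Omega$ be the event $|W|^2\le nL$. Its complement has probability at most $2^{n/2}e^{-nL/4}\le e^{-L/5}$. On $\Omega$ we have $|AW|<R$, so $\mu+AW-\xi$ is interior to $S$ and (4) applies to $\rho(W)$. Put

$$\bar\rho=E[\rho(W);\Omega],\qquad V^2=\mathrm{Var}\,\tilde u(W).$$

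By (4) and the Cauchy–Schwarz inequality,

$$\bar\rho\ge P(u(W)>0)-e^{-L/5},\qquad E\rho(W)^2\le5p\bar\rho+1. \tag{5}$$

The second inequality is used only for finite $p$.

**Lemma B.1** *For a move,*

$$E\,\Delta\Phi\ \le\ -\eta\bar\rho/2+C\eta/L+6\eta^2nLV^2.$$

**Proof:** Define the polynomial

$$q(w)=(|w|^2-n)+(z\cdot w)\big(1-\lambda(|w|^2-n-1)\big)-\lambda\big((z\cdot w)^2-|z|^2\big).$$

For the vector field $a(w)=(1-\lambda z\cdot w)(w+z)$, expansion gives $q=w\cdot a-\operatorname{div}a$. Gaussian integration by parts yields

$$Eq(W)=0,\qquad E[u(W)q(W)]=E[\rho(W)(1-\lambda z\cdot W)].$$

On $\Omega\cap\{\lambda z\cdot W\le1/2\}$, the last integrand is at least $\rho/2$. Since $\lambda|z|\le1/L$, the complement of this event has probability at most $e^{-L/5}+e^{-L^2/8}$. Its contribution is negligible by Cauchy–Schwarz.

Also $(Eq^2)^{1/2}\le CD$, so replacing $u$ by $\tilde u$ costs at most $C\lambda D=C/L$. The term $\tilde u(W')$ contributes nothing because $Eq=0$. Resetting $Y$ off $\Omega$ has a negligible effect. Thus

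$$E[Yq(W)]\ge\bar\rho/2-C/L. \tag{6}$$

We have $\|M-I\|\le\eta\lambda nL^2\le1/2$. Therefore

$$\Delta\ell=\ln\det M\ge\operatorname{tr}(M-I)-\|M-I\|_F^2.$$

The new value of $Q$ is

$$(z-M^{-1}d)^TM(z-M^{-1}d)=z^TMz-2z\cdot d+d^TM^{-1}d.$$

Combining the two expressions gives

$$\Delta\Phi\le-\eta Yq(W)+2|d|^2+\|M-I\|_F^2/\lambda.$$

Since $Y=0$ off $\Omega$, we have $|d|^2\le\eta^2nLY^2$ and

$$\|M-I\|_F^2/\lambda\le2\eta^2\lambda n^2L^2Y^2\le\eta^2nLY^2.$$

Take expectations and use (6) and $EY^2\le2V^2$. ∎

**Lemma B.2** *If $p\le n$, then for a dilation, including its acceptance test,*

$$E\,\Delta\Phi\ \le\ C\gamma(p\bar\rho+1)/L^2-\gamma nLV^2/600.$$

*The probability of acceptance is at most $\gamma V^2/L^2$.*

**Proof:** Given $(t,X)$, take moments over a standard normal $Z$ and define

$$v^2=\mathrm{Var}\,\tilde u(X+\sqrt tZ),\qquad b=E[\tilde u(X+\sqrt tZ)Z],\qquad s^2=v^2+L^2/J.$$

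Bessel's inequality gives $|b|\le v$. The conditional probability of acceptance is $\gamma v^2/L^2$. Since $X+\sqrt tZ$ is standard normal, $Ev^2\le V^2$. This proves the second assertion. The first is proved in four parts.

**Part 1 of proof: one accepted dilation.** Given $(t,X)$, the acceptance decision, $\hat b$ and $\hat s$ are independent, with $E\hat b=b$ and $E\hat s^2=s^2$. For a unit vector $e$, splitting at $(Z_1\cdot e)^2=L$ gives

$$J\,\mathrm{Var}(\hat b\cdot e)\le E[Y_1^2(Z_1\cdot e)^2]\le2Lv^2+\text{negligible}\le2Ls^2. \tag{7}$$

Write $\hat s^2=(L^2/J)(1+U)$. Here $U$ is a sum of independent variables in $[0,1]$, with mean $\bar U=Jv^2/L^2$. Convexity gives $E\theta^U\le e^{-(1-\theta)\bar U}$ for $0<\theta\le1$. Hence

$$E\frac1{1+U}=\int_0^1E\theta^U\,d\theta\le\min(1,1/\bar U)\le\frac2{1+\bar U},$$

so $E\hat s^{-2}\le2/s^2$. With (7) and $LD^2/J=nL$, we obtain

$$E\,\Delta Q\le E(\hat b\cdot z)^2\,E\hat s^{-2}\le2(b\cdot z)^2/s^2+4nL.$$

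Next, $\Delta\ell\ge\frac12|\hat b|^2/(\hat s^2+|\hat b|^2)$. Suppose that $|b|^2\ge16Ls^2/J$. Then (7) and Chebyshev's inequality give $|\hat b|\ge|b|/2$ with probability at least $1/2$. Independently, $\hat s^2\le2s^2$ with probability at least $1/2$. When both events occur, $\Delta\ell\ge|b|^2/(18s^2)$. Since $\Delta\ell\ge0$ always, in every case

$$E\,\Delta\ell\ge\frac1{72}\Big(\frac{|b|^2}{s^2}-\frac{16L}J\Big).$$

Using $J\lambda=L^2$, an accepted dilation therefore satisfies

$$E\,\Delta\Phi\le\frac{2(b\cdot z)^2}{s^2}+5nL-\frac{|b|^2}{72\lambda s^2}.$$

Multiply by the acceptance probability and average over $(t,X)$. Since $v^2/s^2\le1$ and $v^2|b|^2/s^2\ge|b|^2-L^2/J$, the whole step satisfies

$$E\,\Delta\Phi\le\frac{\gamma}{L^2}\Big(2E(b\cdot z)^2+5nLV^2+1-\frac{E|b|^2}{72\lambda}\Big). \tag{8}$$

**Part 2 of proof: $b$ is almost perpendicular to $z$.** Define $b_u$ and $v_u$ like $b$ and $v$, with $u$ in place of $\tilde u$. Then $|b-b_u|\le10\lambda$ and $|b_u|\le v_u\le v+10\lambda$.

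Integration by parts gives $b_u=\sqrt t\,E_Z\nabla u(X+\sqrt tZ)$. Substitute $z\cdot\nabla u(w)=\rho(w)-w\cdot\nabla u(w)$ and integrate by parts again:

$$b_u\cdot z=\sqrt t\,E_Z\,\rho(X+\sqrt tZ)-X\cdot b_u-\sqrt t\,E_Z\big[u(X+\sqrt tZ)(|Z|^2-n)\big].$$

The variable $|Z|^2-n$ has mean zero and variance $2n$. It follows that

$$|b\cdot z|\le|E_Z\,\rho(X+\sqrt tZ)|+(|X|+\sqrt{2n})(v+10\lambda)+10\lambda D.$$

Square and average. For the first term use Jensen's inequality and (5). For the second use $|X|^2\le nL$ on $\Omega$; the complement is negligible. The result is

$$E(b\cdot z)^2\le C(p\bar\rho+1+nLV^2). \tag{9}$$

**Part 3 of proof: $b$ is large when $V$ is large.** Let $\tilde u=\sum_{k\ge0}\tilde u_k$ be the Hermite expansion by degree, with norms in Gaussian $L^2$. We use two standard facts [5].

- Averaging over $Z$ at $\sqrt{1-t}\,W+\sqrt tZ$ multiplies the component of degree $k$ by $(1-t)^{k/2}$.
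- A Lipschitz function $g$ satisfies $E|\nabla g|^2=\sum_kk\|g_k\|^2$.

The vector $b$ is $\sqrt{t/(1-t)}$ times the gradient in $W$ of the averaged function. For fixed $t$, therefore,

$$E|b|^2=\sum_{k\ge1}kt(1-t)^{k-1}\|\tilde u_k\|^2.$$

For each $1\le k\le2^{L-1}$, one of the $L$ values of $t$ has $1/4<kt\le1/2$. For that value the coefficient is at least $1/8$. The remaining degrees satisfy

$$\sum_{k>2^{L-1}}\|\tilde u_k\|^2\le2\|\tilde u-u\|^2+2^{2-L}E|\nabla u|^2\le200\lambda^2+2^{2-L}m^2\le\lambda.$$

Averaging over $t$ gives

$$E|b|^2\ge(V^2-\lambda)/(8L). \tag{10}$$

**Part 4 of proof: conclusion.** Inserting (9) and (10) in (8) gives

$$E\,\Delta\Phi\le\frac\gamma{L^2}\Big(C(p\bar\rho+1)+CnLV^2-\frac{nL^3V^2}{576}\Big).$$

For large $L$ this implies the stated bound. ∎

## C Theorem 3.1

It remains to prove the Claim of Appendix A.

**Part 1 of proof: the drift pays for the evaluations.** Consider a state with $Q\le D^2$. Let $\sigma$ be the conditional probability of success in the next iteration, and let $\nu$ be its expected number of evaluations. By Lemma B.2, or trivially when $\gamma=0$,

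$$\nu\le2+2J\gamma V^2/L^2=2+2\gamma nL^4V^2.$$

In either kind of step, the first argument of $\tilde u$ is standard normal. If $u=0$ there, then $\tilde u\le10\lambda<\ln2$ and the test succeeds. Thus (5) gives $\bar\rho\ge1-\sigma-e^{-L/5}$.

Suppose first that $p\le n$, so that $\gamma=L\eta^2$ and $\eta p=1/L$. The variance term in Lemma B.1 is then $6\gamma nV^2$, which is at most half of $\gamma nLV^2/600$. The positive term in Lemma B.2 is at most $C\eta(\bar\rho+1)/L^2$. Averaging the two lemmas gives

$$E\,\Delta\Phi\le-\eta\bar\rho/6+C\eta/L-\gamma nLV^2/2400. \tag{11}$$

If $p>n$, no dilation is accepted. Since $\eta=\lambda$ and $V\le L$, the variance term in Lemma B.1 is at most $6\eta/L$, and (11) holds again.

In both cases,

$$E\,\Delta\Phi\le\sigma-\eta/7-\gamma nLV^2/2400\le\sigma-\eta L^{-4}\nu. \tag{12}$$

**Part 2 of proof: stopping.** Let $T$ be the first iteration after which at least one of the following holds:

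(i) the test has succeeded;

(ii) $Q>D^2$;

(iii) at least $N$ evaluations have been made;

(iv) $\ell>nL$.

This is a bounded stopping time. Initially $\ell=0$ and $Q\le1/(4\lambda)<D^2$. Since $M\preceq2I$, an iteration at most doubles each ordered eigenvalue of $H$. Hence $\ell_T\le nL+n$.

Let $N_T$ be the number of evaluations through iteration $T$. The probabilities $\sigma$, summed through $T$, have expectation at most 1. Summing (12) gives

$$EQ_T+\eta L^{-4}EN_T\le\frac1{4\lambda}+\frac{nL+n}{\lambda}+1\le3n^2L^5.$$

Since $D^2=n^2L^6$ and $\eta L^{-4}N=n^2L^6$, Markov's inequality shows that (ii) and (iii) each hold at time $T$ with probability at most $3/L$. These bounds hold for every $\xi$.

**Part 3 of proof: volume.** Now choose $\xi$ uniformly in the ball of radius $r_0$. The run of the algorithm is independent of $\xi$. So is the ellipsoid

$$\mathcal E=\{x:(x-\mu)^TH(x-\mu)\le D^2\},$$

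taken at the first iteration with $\ell>nL$, if there is one.

If (iv) holds at time $T$ and (ii) does not, then $x_*+\xi\in\mathcal E$. Comparing volumes and using $r_0\ge\lambda R/(8m)$, this event has probability at most

$$\Big(\frac{D}{r_0\sqrt\kappa}\Big)^ne^{-nL/2}\le\Big(\frac{32mD}{\sqrt\lambda}\,e^{-L/2}\Big)^n\le\frac1L.$$

The test therefore succeeds with probability at least $1-7/L\ge1/2$. This proves the Claim and the theorem. ∎

## D Corollary 3.2

We use a perspective extension of the kind employed in [4]. Put $\theta=\epsilon/(4B)$ and $S'=(1-\theta)S$. By convexity,

$$y':=\min_{S'}f\le\inf_Sf+\epsilon/2.$$

Every point of $S'$ is the center of a ball of radius $\theta r$ in $S$. Thus the subgradients of $f$ on $S'$ have norm at most $G_1=2B/(\theta r)$.

Let $\pi(x)=\min\{t\ge1:x/t\in S'\}$, a convex and $(2/r)$-Lipschitz function. With $\beta=2B+G_1R$, define

$$\varphi(x,t)=tf(x/t)+\beta(t-1),\qquad t\ge\pi(x).$$

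This function is jointly convex and $G_1$-Lipschitz in $x$, and its slope in $t$ lies in $[0,2\beta]$. Hence

$$\bar f(x)=\varphi(x,\pi(x))=\min_{t\ge\pi(x)}\varphi(x,t)$$

is convex on $\mathbf R^n$, with Lipschitz constant $G=G_1+4\beta/r$. It equals $f$ on $S'$, and

$$\bar f(x)\ge f(x/\pi(x))+(\pi(x)-1)B. \tag{13}$$

Its minimum is therefore $y'$, attained in $S'$.

Write $\delta'=1/(nL'^4)$. For $|x|\le4R$, bisection with $O(L')$ membership tests finds a value $t\in[\pi(x),\ \pi(x)+\delta'\epsilon/(2\beta)]$. Set $\bar F(x)=tF(x/t)+\beta(t-1)$. By (13),

$$|\bar F-\bar f|\le(\pi+2)\delta'\epsilon\le8\delta'\max\{\epsilon/2,\ \bar f-y'\}.$$

Apply Theorem 3.1 to $\bar f$ and $\bar F$, with $p=\infty$ and accuracy $\epsilon/4$. The resulting $m$ is polynomial in $BR/(\epsilon r)$. For large $C_1$ we have $2L\le L'$, so the perturbation level $16\delta'$ is admissible.

Let $x$ be the output and $t$ its bisection value. The point $x/t$ is feasible, and with probability at least $1-\alpha$,

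$$f(x/t)\le\varphi(x,t)\le\bar f(x)+\delta'\epsilon\le y'+\epsilon/2.\qquad∎$$

## E Theorem 4.1

Put $r=\lfloor n/2\rfloor$, $k=\lfloor n/30\rfloor$, $\zeta=\delta/n^3$ and $\beta=10\zeta^{-3}$. Let $\Gamma$ be an $r\times n$ standard Gaussian matrix conditioned on $\|\Gamma\|\le3\sqrt n$, an event of probability at least $1/2$. Let $x_*$ be uniform on the unit sphere of $\ker\Gamma$, and set

$$f(x)=\beta^2|\Gamma x|^2+|x-x_*|^2.$$

For large $n$ this function has the stated properties.

Partition space into cubes so small that $f(x)$ differs from the value at the center of its cube by at most $(\delta/3)\max(1/4,f(x))$. This is possible because $\sqrt f$ is Lipschitz, uniformly over the instances. On each cube, let $F$ equal the central value times $e^\theta$, with independent $\theta$ uniform on $[-\delta/4,\delta/4]$. Then (2) holds.

We may assume that the algorithm queries distinct centers, and that it also queries the center nearest its output. It makes at most $N_1=\lfloor n^2/250\rfloor+1$ queries, and success requires a query with $f<1/2$. Until such a query occurs, the answers are equivalent to

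$$\ln\max(f(x),1/2)+\theta,$$

with a fresh $\theta$ each time. We use this oracle throughout.

Call a query $x$ *new* if $|\Gamma x|\le\zeta^2$ and $x$ is at distance greater than $\zeta$ from the span of the earlier new queries.

**Part 1 of proof: few queries are new.** For every instance,

$$(1+|x|)^2/18\le\max(f(x),1/2)\le10n\beta^2(1+|x|)^2.$$

Each answer thus lies in an interval that depends only on $x$ and has length $\Lambda=\ln(180n\beta^2)+2$. Its conditional density is at most $2/\delta$.

Compare with an experiment in which each answer is uniform on that interval. The likelihood ratio is at most $(2\Lambda/\delta)^{N_1}$, and in the comparison experiment the queries are independent of $\Gamma$.

Fix $k$ vectors, each at distance greater than $\zeta$ from the span of its predecessors. For an unconditioned Gaussian $\Gamma$, the image of each vector, given the earlier images, has density at most $(2\pi\zeta^2)^{-r/2}$. All $k$ images therefore have norm at most $\zeta^2$ with probability at most $\zeta^{rk}$.

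Sum over the at most $2^{N_1}$ subsets of queries, and allow a factor 2 for the conditioning. For large $n$,

$$P(\text{at least }k\text{ new queries})\le2(4\Lambda/\delta)^{N_1}\zeta^{rk}\le2\zeta^{rk-2N_1}\le1/10.$$

**Part 2 of proof: success requires many new queries.** Given $\Gamma$, the value $f(x)$ depends on $x_*$ only through the term $-2x\cdot x_*$. Let $U$ be the span of the new queries up to and including the current query, and let $\Pi_U$ be the projection on $U$. Modify the oracle by replacing that term with $-2(\Pi_Ux)\cdot x_*$.

- If $|\Gamma x|\le\zeta^2$, then $x$ is within $\zeta$ of $U$, and the value changes by at most $2\zeta$.
- Otherwise $f(x)\ge\max(100\zeta^{-2},|x|^2/18)\ge2|x|/\zeta$, and the value changes by at most $2|x|\le\zeta f(x)$.

In either case the answer shifts by at most $4\zeta$. The original and modified runs can therefore be coupled to agree except with probability $8N_1\zeta/\delta\le8/n$.

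Given $\Gamma$, the modified run learns about $x_*$ only through its inner products with the new queries. Project the first $k$ of these queries on $\ker\Gamma$ and orthonormalize them. Conditional on the coordinates revealed so far, the rest of $x_*$ is uniform on a sphere in the remaining dimensions. Its squared projection on their span thus has expectation at most $k/(n-r)\le1/15$. While at most $k$ queries are new, this squared projection is at least $|\Pi_Ux_*|^2$.

A query with $f<1/2$ has $|\Gamma x|\le\zeta^2$, so it lies within $\zeta$ of $U$. It also lies within $2^{-1/2}$ of $x_*$. Hence $|\Pi_Ux_*|^2\ge1/3$. By Markov's inequality, this occurs while at most $k$ queries are new with probability at most $1/5$.

The overall probability of success is at most $1/10+8/n+1/5<1/2$. The same bound must hold for some fixed pair $(f,F)$. ∎

## F Theorem 4.2

Let $a=\sqrt\delta/2$, and let $x_*$ be a uniformly distributed unit vector. Define

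$$f(x)=|x-(x_*\cdot x)x_*|+a\,|x_*\cdot x-1|,\qquad f_0(x)=|x|+a.$$

The function $f$ is a norm of $x-x_*$. It is convex, $1$-conical and $2$-Lipschitz, with $f(0)=a$.

On the set $\mathcal T=\{x:|x_*\cdot x|\le a|x|\}$,

$$|f-f_0|\le2a^2|x|,\qquad f\ge3|x|/4,\qquad f\ge a.$$

Let $F=f_0$ on $\mathcal T$ and $F=f$ elsewhere. Then $|F-f|\le\delta f$.

Run the algorithm on $f_0$. Its queries and output are independent of $x_*$. By the standard bound for spherical caps, each lies outside $\mathcal T$ with probability at most $2e^{-na^2/2}=2e^{-n\delta/8}$. With probability greater than $1/2$, all of them lie in $\mathcal T$. In that event the run on $F$ is identical, and its output has $f\ge f(0)$. Averaging over $x_*$ gives a fixed instance with the stated property. ∎
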